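# The Effective Noise Level of Tensor Factor Models with Generic Loadings

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor factor models are fitted through lagged cross-products so that the contemporaneous covariance of the noise can be left unrestricted. We determine how this covariance affects the difficulty of the problem. We assume Gaussian white noise, fixed ranks, factors of a common known strength $\lambda$, and Gaussian loadings drawn independently of the noise. Let the tensor have $d$ entries and largest dimension $d_{\max}$, let $\mu_1\ge\dots\ge\mu_d$ be the noise eigenvalues, and put $\sigma_m^2=d^{-1}\sum_{j>m}\mu_j$. The effective noise variance is $\sigma_m^2$ with $m$ proportional to the sample size $T$.

For $d_{\max}\log d\ll T\ll d/\log d$ and every covariance, a polynomial-time estimator recovers the loading spaces once $\lambda^2\gg\sigma_{T/8}^2\sqrt{d\log d/T}$. Conversely, for every spectrum, the class of covariances that it dominates is at least as hard as i.i.d. noise with variance of order $\sigma_{4T}^2$. For polynomially related dimensions, the tensor PCA conjecture then rules out polynomial-time recovery a power of $d$ below $\sigma_{4T}^2\sqrt{d/T}$. Above the threshold, a second estimator attains the minimax rate $\sigma_m\sqrt{d_k/T}/\lambda$ in a mode of dimension $d_k$, up to the constant in $m\asymp T$. This last result needs $T$ polynomially smaller than $d/d_k$ and a polynomially bounded signal-to-noise ratio.

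## 1 Introduction

The errors in a tensor time series are often strongly correlated. A currency shock moves most entries of an array of trade flows, and a snowstorm moves most entries of an array of taxi counts. Chen, Yang and Zhang (2022), hereafter CYZ, proposed for such data the model

$$\mathcal X_t=\mathcal M_t+\mathcal E_t,\qquad \mathcal M_t=\mathcal F_t\times_1A_1\times_2\cdots\times_KA_K\in\mathbb R^{d_1\times\cdots\times d_K},\qquad t=1,\dots,T. \tag{1}$$

As in Lam, Yao and Bathia (2011), the noise is white and its covariance $\Sigma$ has no structure. The TOPUP and TIPUP estimators of CYZ use cross-products at nonzero lags, whose expectations do not involve $\Sigma$.

The covariance returns in the error bounds. Let $d=\prod_kd_k$, let $\lambda$ be the size of $\mathcal M_t$, let $\mu_1\ge\dots\ge\mu_d$ be the eigenvalues of $\Sigma$, and define

$$\sigma_m^2=\frac1d\sum_{j>m}\mu_j. \tag{2}$$

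The guarantee for TIPUP needs $\lambda^2\gg\mu_1\sqrt{d/T}$. Han, Chen, Yang and Zhang (2024) obtained faster rates by iterative projection, with statistical and computational lower bounds. Their noise level is also $\mu_1$. For matrices, the bound of Wang, Liu and Chen (2019) needs only bounded entrywise variances, but it requires $\lambda^2\gg d/\sqrt T$.

A single pervasive shock makes $\mu_1$ of order $d$, as happens in the simulations of CYZ. The better of these two requirements is then $\sqrt d$ times that for independent noise. We ask how much of this loss is necessary, and answer the question for generic loadings, meaning Gaussian loadings drawn independently of the noise. The noise is Gaussian, the ranks are fixed, and the factors have a common known strength.

1. **Threshold.** Suppose $d_{\max}\log d\ll T\ll d/\log d$. For every $\Sigma$, the loading spaces can be recovered in polynomial time once $\lambda^2\gg\sigma_{T/8}^2\sqrt{d\log d/T}$ (Theorem 1). The $T/8$ leading noise components cost nothing, however large they are. The others matter only through their sum.
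2. **Rate.** Above a threshold of the same form, a second procedure attains the rate for i.i.d. noise of variance $\sigma_m^2$, up to an explicit remainder (Theorem 2). Here $m$ may be a small multiple of $\min(T,d/d_k,d/\log d)$.
3. **Converse.** For every spectrum and $4T<d$, the problem with i.i.d. noise of variance $\sigma_{4T}^2/288$ reduces in polynomial time to the problem with covariances dominated by that spectrum (Theorem 3). This gives a statistical lower bound and, under the tensor PCA conjecture, a computational one.

Some assumption on the loadings is unavoidable. If they may be aligned with the noise, no estimator improves on the order $d/\sqrt T$ at unit average variance. With generic loadings, TOPUP and TIPUP still fail below that order in the simulation design of CYZ (Proposition 1), so a new procedure is needed.

The closest earlier work on strong white noise is that of Gao and Tsay (2020, 2023). They allow diverging noise components with a row and column structure in matrix series, and project them out when recovering the factors. Chen and Lam (2024) allow weak serial and cross-sectional dependence. We assume no eigengap and nothing about the eigenvectors. In particular, $\Sigma$ may have far more than $T$ diverging eigenvalues, so that its leading eigenspace cannot be learned from the data.

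Section 2 fixes notation and Section 3 states the assumptions. Section 4 describes the two procedures, and Section 5 gives their properties and the lower bounds. Section 6 works out two examples. All proofs are in Appendix A.

## 2 Preliminary: notation and two shrinkage operations

We write $\|\cdot\|$ for the spectral norm, $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $s_j(\cdot)$ for the $j$-th largest singular value. The symbols $\otimes$ and $\odot$ denote the tensor and Kronecker products, and $\mathrm{mat}_k$ is the mode-$k$ unfolding. A linear map acts on a tensor through its vectorization.

The matrix $A_k$ is $d_k\times r_k$, and $P_k$ is the orthogonal projection onto its column space. Put $r=\prod_kr_k$, $d_{-k}=d/d_k$ and $d_{\max}=\max_kd_k$.

For a matrix $Y$ and $\tau>0$, the *ridge matrix* is

$$R_\tau(Y)=(I+YY^\top/\tau^2)^{-1}.$$

The *clipped matrix* $\psi_\tau(Y)$ is obtained by replacing each singular value $s$ of $Y$ with $\min(s,\tau)$.

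## 3 A Tensor Factor Model with Unrestricted Noise Covariance

The order $K\ge2$, the ranks and the maximal lag $h_0$ are fixed. We consider (1) under three conditions.

**Condition N:** *The vectors $\mathrm{vec}(\mathcal E_t)$ are i.i.d. $N(0,\Sigma)$, where $\Sigma$ is any nonnegative-definite matrix.*

**Condition G:** *The matrices $A_k$ have i.i.d. $N(0,1/d_k)$ entries. They are independent of each other and of the noise.*

Our procedures use a fixed number $L$ of consecutive time segments $I_1,\dots,I_L$, each of length $T_0=\lfloor T/L\rfloor$. For a segment $I$, let $\Phi_{I,h}=T_0^{-1}\sum_{t,t+h\in I}\mathcal F_t\otimes\mathcal F_{t+h}$.

**Condition F:** *The factor path is deterministic. For a constant $\rho>0$, every segment $I$ and every $k$,*

$$T_0^{-1}\sum_{t\in I}|\mathcal F_t|^4\le\lambda^4,\qquad s_{r_k}\big(\mathrm{mat}_k(\Phi_{I,1}),\dots,\mathrm{mat}_k(\Phi_{I,h_0})\big)\ge\rho\lambda^2 .$$

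Random factors independent of the loadings and noise are covered by conditioning. Suppose $\mathcal F_t$ is a multiple of a fixed stationary ergodic process with finite fourth moments, and that the rank condition in Corollary 1 of CYZ holds. Then Condition F holds with probability tending to one, with $\lambda^4=2\mathbb E|\mathcal F_t|^4$.

**Remark: The role of Condition G.** Our probabilities include the draw of the loadings. A failure probability of $\alpha$ implies that, for each $\Sigma$, all loadings outside a set of measure $\sqrt\alpha$ have failure probability at most $\sqrt\alpha$.

An exceptional set is necessary. Let $u,u'$ be vectorized rank-one tensors of unit norm whose mode-$k$ vectors are orthogonal. Take $\Sigma=(d/2)(uu^\top+u'u'^\top)$, so that $\sigma_0=1$ and $\sigma_2=0$. Let the factor be $\lambda$ times a fixed stationary Gaussian AR(1) process with $T\times T$ covariance $\Gamma$. The Kullback–Leibler divergence between the models with loadings $u$ and $u'$ is at most $|2\lambda^2\Gamma/d|^2/2=O(T\lambda^4/d^2)$. They cannot be distinguished if $\lambda^2=o(d/\sqrt T)$.

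## 4 Estimation procedures

Both procedures take the ranks, $\lambda$ and an integer $m\ge0$ as inputs, and both run in time polynomial in $dT$.

They share one step. Draw $n=4m$ distinct times uniformly from a segment, and let $Y$ have the vectorized observations at these times as columns. We call $H=R_{\tau_0}(Y)$ the *cleaning matrix at level $\tau_0$*. If $m=0$, then $H=I$. This matrix suppresses the $m$ leading noise components. Its analysis adapts the oversampling argument of Halko, Martinsson and Tropp (2011). Tail sums like (2) also govern minimum-norm regression (Bartlett, Long, Lugosi and Tsigler, 2020).

**(i) CLIPUP method.** This is the clipped unfolding procedure. Divide the modes into two sets whose dimensions have products $a\le b$, with $b/a$ as small as possible. Put $q=\lceil b/a\rceil$. Adding each mode in turn to the set with the smaller product shows that $q\le d_{\max}$. For a small constant $\varepsilon$, let

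$$\Lambda=\sqrt{dT/\log d},\qquad \tau_0^2=\varepsilon^3\lambda^2\Lambda,\qquad \tau^2=\varepsilon\lambda^2\Lambda/a. \tag{3}$$

1. Compute the cleaning matrix $H$ at level $\tau_0$ from $I_1$. For $t\in I_2$, let $Y_t$ be the $a\times b$ unfolding of $H\mathcal X_t$.
2. For each $h\le h_0$, divide $\{t:t,t+h\in I_2\}$ into two classes by the parity of $\lfloor t/h\rfloor$. Divide each class into at most $\lceil T_0/q\rceil$ groups $G$ of size at most $q$.
3. Let $Y_G$ be the vertical stack of the $Y_t$, $t\in G$. Let $Z_t$ and $Z_t'$, $t\in G$, be the successive $a\times b$ blocks of $\psi_\tau(Y_G)$ and $\psi_\tau(Y_{G+h})$. Form the $d\times d$ matrix
$$\widehat\Gamma_h=T_0^{-1}\sum_G\sum_{t\in G}Z_t\odot Z_t'^\top .$$
4. Take a best rank-$r$ approximation of $\widehat\Gamma_h$. Fold it into an order-$2K$ tensor $\widehat\Phi_h$, using the rearrangement that sends $Y_t\odot Y_{t+h}^\top$ to $H\mathcal X_t\otimes H\mathcal X_{t+h}$.
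5. Let $\widehat P_k$ project onto the top $r_k$ left singular vectors of $(\mathrm{mat}_k(\widehat\Phi_h),h\le h_0)$.

Step 5 is the TOPUP step of CYZ. Spectral truncation is familiar from robust estimation (Minsker, 2018), and Kronecker rearrangements from tensor PCA (Hopkins, Shi and Steurer, 2015). Here clipping bounds the noise in the directions where it happens to be large, so these directions need not be learned. A generic signal is nearly orthogonal to them and passes almost unchanged.

**(ii) RIFUP method.** This is the ridge-filtered unfolding procedure. Projecting the data on preliminary estimates, as Han et al. (2024) do, is unsafe in our setting, because a small estimation error may point along a direction of huge variance. We first correct the projection weights, one mode at a time. Each correction is a regularized form of the beamformer of Capon (1969).

*The ridge filter.* Its inputs are a series of $p_1\times\cdots\times p_l\times p_0$ tensors, orthonormal matrices $\widehat U_j\in\mathbb R^{p_j\times r_j}$ for $1\le j\le l$, and a level $\eta$. It uses $l+1$ fresh segments. Put $D_j=p_{j+1}\cdots p_l$, with $D_l=1$. Let $\mathcal L_0=H$ be the cleaning matrix at level $\eta\sqrt{D_0}$. For $j=1,\dots,l$, use the next segment $I$ to compute

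$$Y=T_0^{-1/2}\big(\mathrm{mat}_j(\mathcal L_{j-1}\mathcal X_t),\,t\in I\big),\qquad W_j=R_{\tau_j}(Y)\widehat U_j,\qquad \mathcal L_j\mathcal X=(\mathcal L_{j-1}\mathcal X)\times_jW_j^\top, \tag{4}$$

where $\tau_j=c_j\eta\sqrt{D_j}$. The output is the linear map $\mathcal L=\mathcal L_l$.

*The estimator.* Relabel the modes so that the target is $k=K$. The additional inputs are a number of rounds $J$ and a bound $\sigma\ge\sigma_m$. We use $L=2+(J+1)(K+1)$ segments. In each mode $j$, choose disjoint index blocks $B_j^*,B_j^0,\dots,B_j^J$ of size $p_j=\lfloor d_j/(J+2)\rfloor$.

1. *Pilots.* For each $j$ and $0\le i\le J$, run CLIPUP on $I_1\cup I_2$, using the block $B_j^i$ in mode $j$ and the starred blocks in the other modes. Let $\widehat U_j^i$ be the resulting orthonormal basis in mode $j$.
2. *Instruments.* Build the ridge filter for the subtensor on $B_1^0\times\cdots\times B_K^0$, with $l=K$, $p_0=1$, pilots $\widehat U_j^0$ and level $\eta_0=C_0(\lambda+\sigma)$. Let $\mathcal G_t$ be the filtered subtensor.
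3. *Rounds.* Start with $\delta_0=1$ and any rank-$r_K$ projection $\widehat P$. For $i=1,\dots,J$, do the following.
   - Put $Q=I-\widehat P+\delta_{i-1}\widehat P$. Take the subtensor with blocks $B_j^i$ for $j<K$ and all indices in mode $K$, and multiply it by $Q$ in mode $K$.
   - Build its ridge filter with $l=K-1$, pilots $\widehat U_j^i$ and level $\eta_i=C_0(\delta_{i-1}\lambda+\sigma\sqrt{d_K})$. Let $\mathcal Y_t$ be the filtered series.
   - On a fresh segment $I$, let $\widehat V$ hold the top $r_K$ left singular vectors of
   $$\widehat\Theta=\Big(\mathrm{mat}_K\Big(T_0^{-1}\sum_{t,t+h\in I}\mathcal Y_t\otimes\mathcal G_{t+h}\Big),\ h\le h_0\Big).$$
   - Replace $\widehat P$ by the projection onto the column space of $Q^{-1}\widehat V$.

The output is the last $\widehat P$. The constants $c_j,C_0$ and the deterministic numbers $\delta_i$ are specified in Appendix A.

**Remark:** The filters are trained on data that contain the signal, so they distort it. The matrix $Q$ shrinks the part of the signal already found, which makes the distortion proportional to the current error. The index blocks keep the pilot for one mode independent of the loadings being filtered in the other modes.

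## 5 Theoretical Results

Constants may depend on $K$, the ranks, $h_0$, $\rho$ and the quantities declared fixed in each statement. They never depend on $\Sigma$, $\lambda$, $m$, $T$ or the dimensions.

**Theoretical property of CLIPUP:**

**Theorem 1.** *Suppose Conditions N, G and F hold with $L=2$. Fix $\delta,\alpha\in(0,1)$. There are constants $\varepsilon$ and $C$ such that, if*

$$\min_kd_k\ge C,\qquad T\ge Cq\log d,\qquad m\le\min\Big(\frac T8,\frac d{C\log d}\Big),\qquad \lambda^2\ge C\sigma_m^2\sqrt{\frac{d\log d}T},$$

*then CLIPUP satisfies $\max_k\|\widehat P_k-P_k\|\le\delta$ with probability at least $1-\alpha$.*

One can always use the largest admissible $m$, so CLIPUP needs no information about $\Sigma$. When the modes split evenly, as for square matrices, $q=1$ and $T\ge C\log d$ suffices.

Since $\sigma_m^2\le\sigma_0^2=\mathrm{tr}(\Sigma)/d$, no covariance raises the requirement by more than a factor of order $\sqrt{\log d}$ over the TIPUP requirement for independent noise of the same average variance. If $\Sigma$ has rank at most $m$, every $\lambda>0$ is enough.

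**Theoretical property of RIFUP:** Define

$$\omega_k=\sqrt{\frac{d_k}T}\Big(\frac\sigma\lambda+\frac{\sigma^2}{\lambda^2}\Big),\qquad \gamma_k=\Big(\frac1T+\frac m{d_{-k}}\Big)^{1/2}.$$

**Theorem 2.** *Fix $J\ge1$ and $\alpha\in(0,1)$. Suppose Conditions N, G and F hold with $L=2+(J+1)(K+1)$, and let $\sigma\ge\sigma_m$. There are tuning constants and a constant $C$ such that, if*

$$\min_jd_j\ge C,\quad T\ge Cd_{\max}\log d,\quad m\le\min\Big(\frac T{4L},\frac{d_{-k}}C,\frac d{C\log d}\Big),\quad \lambda^2\ge C\sigma^2\sqrt{\frac{d\log d}T},$$

*then with probability at least $1-\alpha$, RIFUP satisfies*

$$\|\widehat P_k-P_k\|\le C(\omega_k+\gamma_k^J).$$

With $\sigma=\sigma_m$, the term $\omega_k$ is the usual PCA rate when the other loadings are known and the noise is i.i.d. with variance $\sigma_m^2$. It has no logarithmic factor.

**Lower bounds:** For a sequence $\mu_1\ge\dots\ge\mu_d\ge0$, let $\mathcal S(\mu)$ be the class of covariances whose $j$-th eigenvalue is at most $\mu_j$ for all $j$. Define $\sigma_m$ from $\mu$ by (2). Theorems 1 and 2 hold uniformly over $\mathcal S(\mu)$. Running times refer to real arithmetic with Gaussian sampling.

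**Theorem 3.** *Let $4T<d$ and $s^2=\sigma_{4T}^2/288$. There are a distribution $\pi$ on $\mathcal S(\mu)$ and a randomized polynomial-time map, both depending only on $(\mu,T)$, with the following property. For any signal $(\mathcal M_t)$, apply the map to that signal plus i.i.d. $N(0,s^2)$ noise. The output is within total variation distance $3e^{-T/8}$ of the same signal plus noise satisfying Condition N, with $\Sigma$ drawn from $\pi$.*

**Corollary 1.** *Suppose Conditions N and G hold, $T^{-1}\sum_t|\mathcal F_t|^2\le\lambda^2$, $4T<d$, and $T$ and all $d_j$ exceed a large constant. There is a constant $c>0$ such that every estimated rank-$r_k$ projection satisfies*

$$\sup_{\Sigma\in\mathcal S(\mu)}\mathbb P\Big\{\|\widehat P_k-P_k\|\ge c\min\Big(1,\frac{\sigma_{4T}}\lambda\sqrt{\frac{d_k}T}\Big)\Big\}\ge\frac12 .$$

For the computational bound we use the following form of the tensor PCA conjecture. The problem is due to Richard and Montanari (2014). For evidence in the case of equal dimensions, see Zhang and Xia (2018) and Kunisky, Wein and Bandeira (2019).

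**Conjecture.** *Fix $\epsilon>0$. Let $N=n_1\cdots n_{K+1}\to\infty$, with $\min_jn_j\ge N^\epsilon$ and $\theta^4\le N^{1-\epsilon}$. Let $a_j\sim N(0,I_{n_j}/n_j)$ be independent. No randomized polynomial-time algorithm consistently estimates the span of $a_1$ from $\theta a_1\otimes\cdots\otimes a_{K+1}$ plus i.i.d. $N(0,1)$ noise.*

**Corollary 2.** *Assume the conjecture and Conditions N and G. Fix $\epsilon>0$ and $L$, and take $r=h_0=1$ and $\rho=1/10$. Let $d\to\infty$ with $4T<d$, $\min(T,d_1,\dots,d_K)\ge d^\epsilon$ and*

$$0<\lambda^2\le d^{-\epsilon}\sigma_{4T}^2\sqrt{d/T}.$$

*No polynomial-time estimator of $P_1$ is consistent uniformly over $\Sigma\in\mathcal S(\mu)$ and paths satisfying Condition F.*

**A comparison of the upper and lower bounds:** For $q\log d\ll T\ll d/\log d$ and polynomially related dimensions, Theorem 1 and Corollary 2 locate the polynomial-time threshold for every spectrum, assuming the conjecture. They leave a factor $d^{o(1)}$ and the difference between the indices $T/8$ and $4T$. That difference amounts to a constant factor in the sample size.

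For the rate, suppose also that $T\le d_{-k}^{1-\epsilon}$ and $\lambda\le d^B\sigma_{4T}$, with $\epsilon\in(0,1)$ and $B$ fixed. Under the conditions of Theorem 2 we then have $\gamma_k^2\le2d^{-\epsilon/K}$ and $\lambda\ge\sigma$. Take a large fixed $J$, $m=\lfloor T/(4L)\rfloor$ and $\sigma=\sigma_m$. Then

$$\|\widehat P_k-P_k\|\lesssim\frac{\sigma_m}\lambda\sqrt{\frac{d_k}T}, \tag{5}$$

which matches Corollary 1 up to the constant in the index.

**Remark: What remains open.** The range of $T$ for (5) requires $K\ge3$. Outside it, and in particular for matrices, our rate bounds match only when $\gamma_k^J$ is negligible and $\sigma_m\asymp\sigma_{4T}$ for an admissible $m$. The rate must change form once $m\ge d_{-k}$. The leading noise components can then hide a row of $A_k$, leaving an error of order $d_k^{-1/2}$ however small $\sigma_m$ is. We do not treat diverging ranks or data-driven tuning.

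## 6 Examples

### 6.1 Equicorrelated noise

The first simulation of CYZ has $K=2$, $d_1=d_2=p$, $r=1$ and random loadings. Its covariance is $\Sigma=\Psi\odot\Psi$ with $\Psi=0.8I+0.2\,\mathbf 1\mathbf 1^\top$. Thus $\mu_1\ge0.04d$, while $\sigma_0=1$.

**Proposition 1.** *In this design, suppose Conditions N and G hold and $T^{-1}\sum_t|\mathcal F_t|^2\le\lambda^2$. If $p,T\to\infty$ and $\lambda^2=o(d/\sqrt T)$, then the rank-one TOPUP and TIPUP estimators both satisfy $\|\widehat P_1-P_1\|\to1$ in probability.*

Under Condition F and $T\gg\log d$, CLIPUP succeeds once $\lambda^2\gg\sqrt{d\log d/T}$. This is smaller by the factor $\sqrt{d/\log d}$.

### 6.2 Power-law spectra

Let $\mu_j\propto j^{-\beta}$ with $\beta>1$ and $\sigma_0=1$, and let $q\log d\ll T\ll d/\log d$. Then $\mu_1\asymp d$, whereas $\sigma_{T/8}^2\asymp\sigma_{4T}^2\asymp T^{1-\beta}$.

For any eigenvectors, $\lambda^2\gg T^{1/2-\beta}\sqrt{d\log d}$ suffices for recovery. In the range of (5), the minimax rate is $\sqrt{d_k}\,T^{-\beta/2}/\lambda$. It is faster than $T^{-1/2}$, because a longer series allows more noise components to be removed.

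## Appendix A: Proof of the theorems

We use three standard facts.

**(F1)** For a $p\times p'$ standard Gaussian matrix $Z$ with $p\ge p'$, each of the bounds $\|Z\|\le\sqrt p+\sqrt{p'}+x$ and $s_{p'}(Z)\ge\sqrt p-\sqrt{p'}-x$ fails with probability at most $e^{-x^2/2}$ (Davidson and Szarek, 2001).

**(F2)** If $S_1,\dots,S_N$ are independent $d\times d$ matrices with $\|S_i\|\le B$, then $\mathbb E\|\sum_i(S_i-\mathbb ES_i)\|\le2B\sqrt{2N\log(2d)}$. This follows from symmetrization and Theorem 4.1.1 of Tropp (2015).

**(F3)** If $\Theta$ has rank $j$, the projections onto the top $j$ left singular spaces of $\Theta$ and $\widehat\Theta$ differ in norm by at most $2\|\widehat\Theta-\Theta\|/s_j(\Theta)$ (Wedin, 1972).

**Lemma 1.** *Write $R=R_\tau$ and $\psi=\psi_\tau$, and let $Y=N+M$.*

*(i) We have $0\preceq R(N)\preceq I$, $\|R(N)N\|\le\tau/2$ and $(I-R(N))^2\preceq NN^\top/\tau^2$. Moreover,*

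$$\|R(Y)-R(N)\|\le\|M\|/\tau,\qquad \|(R(Y)-R(N))N\|\le\tfrac54\|M\|.$$

*(ii) We have*

$$|\psi(Y)-\psi(N)-M|\le\frac2\tau\big(|N^\top M|+|MN^\top|+|M|^2\big).$$

**Proof.** (i) The first three claims, and $\|N^\top R(N)N\|\le\tau^2$, follow from the SVD. The other two follow from these bounds and the identity

$$R(N)-R(Y)=\tau^{-2}R(Y)(YM^\top+MN^\top)R(N). \tag{6}$$

(ii) The map $\psi$ is the Euclidean projection onto the convex set $\{Z:\|Z\|\le\tau\}$. Hence both $\psi$ and $\phi=\mathrm{id}-\psi$ are 1-Lipschitz. The left side equals $|\phi(Y)-\phi(N)|\le|M|$, which settles the case $|M|>\tau/2$.

Otherwise, let $\Pi$ and $\Pi'$ project onto the left and right singular vectors of $N$ with singular values above $\tau/2$. Put $M'=(I-\Pi)M(I-\Pi')$. Then

$$N+M'=\Pi N\Pi'+(I-\Pi)(N+M)(I-\Pi').$$

The second block has norm at most $\tau$, so $\phi(N+M')=\phi(N)$. The left side is therefore at most $|M-M'|\le|\Pi M|+|M\Pi'|$. Now use $\Pi\preceq4NN^\top/\tau^2$ and $\Pi'\preceq4N^\top N/\tau^2$. $\square$

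Lemmas 2 and 3 concern a slightly more general model, in which the last mode need not be generic:

$$\mathcal X_t=\mathbf A\mathcal C_t+\mathcal E_t\in\mathbb R^{p_1\times\cdots\times p_l\times p_0},\qquad \mathbf A\mathcal C=\mathcal C\times_1A_1\cdots\times_lA_l. \tag{7}$$

Conditions N and G hold with these dimensions, and $\sum_{j>m}\mu_j\le V$. The $\mathcal C_t$ are deterministic, with $T_0^{-1}\sum_{t\in I}|\mathcal C_t|^2\le\eta^2$ on each segment. Put $D=p_1\cdots p_l$. Computing second moments entry by entry gives, for fixed $\mathcal C$,

$$\mathbb E|\mathbf A\mathcal C|^2=|\mathcal C|^2,\qquad \mathbb E(\mathbf A\mathcal C)(\mathbf A\mathcal C)^\top\preceq\frac{|\mathcal C|^2}DI,\qquad \mathbb E\mathbf A\mathbf A^\top\preceq\frac rDI. \tag{8}$$

The middle relation is an equality if $p_0=1$.

Let $\mathcal A$ be the event that all singular values of $A_1,\dots,A_l$ lie in $[1/2,2]$. By (F1), its probability tends to one as $\min_{1\le j\le l}p_j\to\infty$. For a linear map $\mathcal L$, define the seminorm $v(\mathcal L)=\{\mathrm{tr}(\mathcal L\Sigma\mathcal L^\top)\}^{1/2}$.

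**Lemma 2.** *In model (7), suppose $n=4m\le\min(D,T_0)$ and $V\le\tau_0^2$. Let $H$ be the cleaning matrix at level $\tau_0$. Let $H^0$ be the same matrix computed from the noise alone, so that $H^0$ is independent of the loadings. Then*

$$\mathbb Ev(H^0)^2\le2\tau_0^2,\qquad \mathbb Ev(H-H^0)^2\le5\eta^2,\qquad \mathbb E1_{\mathcal A}\|(I-H)\mathbf A\|^2\lesssim\frac nD+\frac{n\eta^2}{\tau_0^2}.$$

**Proof.** The case $m=0$ is immediate. Otherwise write the training matrix as $M+E$, signal plus noise, and let $e\sim N(0,\Sigma)$ be independent of everything else. Consider

$$\ell=\min_\beta\big\{|\beta|^2+|e-E\beta|^2/\tau_0^2\big\}.$$

The minimizer is $\widehat\beta=E^\top H^0e/\tau_0^2$, and its residual is $H^0e$.

Separate the $m$ leading principal components by writing $e=Bz+e'$ and $E=BZ+E'$. Here $z\in\mathbb R^m$ and $Z\in\mathbb R^{m\times n}$ are standard Gaussian and independent of $(e',E')$, and $\mathbb E|e'|^2\le V$. The vector $\beta^*=Z^\top(ZZ^\top)^{-1}z$ satisfies $e-E\beta^*=e'-E'\beta^*$. The mean of the inverse Wishart law gives $\mathbb E|\beta^*|^2=m/(n-m-1)\le1/2$. Hence

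$$\mathbb E\ell\le\frac12+\frac{3V}{2\tau_0^2}\le2 .$$

This proves the first claim and shows that $\mathbb E|\widehat\beta|^2\le2$.

By (6),

$$|(H-H^0)e|\le\frac{|M^\top H^0e|}{2\tau_0}+|M\widehat\beta|.$$

The matrix $M$ is independent of $(E,e)$. By (8) and the random choice of times, $\mathbb E|M|^2\le n\eta^2$ and $\mathbb EMM^\top\preceq(n\eta^2/D)I$. The first term therefore has mean square at most $\eta^2/2$. The law of $\widehat\beta$ is rotation invariant, so the second has mean square $\mathbb E|M|^2\,\mathbb E|\widehat\beta|^2/n\le2\eta^2$. This proves the second claim.

Finally, $I-H^0$ has rank at most $n$ and norm at most one, so $\mathbb E|(I-H^0)\mathbf A|^2\le rn/D$. Lemma 1 gives $\mathbb E\|H-H^0\|^2\le n\eta^2/\tau_0^2$, and $\|\mathbf A\|\le2^l$ on $\mathcal A$. $\square$

**Proof of Theorem 1.** Implicit constants in this proof do not depend on $\varepsilon\in(0,1)$. Put $V=d\sigma_m^2$. The hypotheses give

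$$V\le\lambda^2\Lambda/C,\qquad m\le\Lambda/\sqrt{8C},\qquad qa\le2b\le2\sqrt{dq}\le2\Lambda/\sqrt C .$$

For $C$ large in terms of $\varepsilon$, (3) therefore yields

$$V\le\tau_0^2,\qquad \max\Big\{\frac nd,\ \frac{n\lambda^2}{\tau_0^2},\ \frac{\tau_0^2}{a\tau^2},\ \frac{q\lambda^2}{\tau^2}\Big\}\le\varepsilon^2. \tag{9}$$

Lemma 2 applies with $p_0=1$, $D=d$ and $\eta=\lambda$. Let $\overline{\mathbb E}$ denote expectation over the noise in $I_2$ only, and fix $h$.

*Fluctuation.* Write $Z_t\odot Z_t'^\top=(I_a\odot Z_t'^\top)(Z_t\odot I_a)$. The sum over a group is then a block row times a block column, so

$$\Big\|\sum_{t\in G}Z_t\odot Z_t'^\top\Big\|\le\|\psi_\tau(Y_{G+h})\|\,\|\psi_\tau(Y_G)\|\le\tau^2 .$$

Within a parity class, all the sets $G$ and $G+h$ are disjoint. Applying (F2) to each class, and using $q\ge d/a^2$, gives

$$\overline{\mathbb E}\|\widehat\Gamma_h-\overline{\mathbb E}\widehat\Gamma_h\|\lesssim\tau^2\sqrt{\frac{\log d}{qT}}\le\varepsilon\lambda^2. \tag{10}$$

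*Bias.* Let $M_t,N_t,N_t^0$ be the $a\times b$ unfoldings of $\mathcal M_t,H\mathcal E_t,H^0\mathcal E_t$. The subscript $G$ denotes stacking. Put $f_G^2=\sum_{t\in G}|\mathcal F_t|^2$ and $B_G=\overline{\mathbb E}\psi_\tau(Y_G)-M_G$.

The map $\psi_\tau$ is odd and $N_G$ is symmetric under $\overline{\mathbb E}$, so $\overline{\mathbb E}\psi_\tau(N_G)=0$. Also $|Y_G-M_G-N_G|\le\|(I-H)\mathbf A\|f_G$. The Lipschitz property and Lemma 1(ii) give

$$|B_G|^2\lesssim\|(I-H)\mathbf A\|^2f_G^2+\tau^{-2}\,\overline{\mathbb E}\big(|N_G^\top M_G|^2+|M_GN_G^\top|^2+|M_G|^4\big).$$

By (8), $\mathbb EM_tM_t^\top=|\mathcal F_t|^2I/a$ and $\mathbb EM_G^\top M_G=f_G^2I/b$. The $N_t^0$ are independent of the loadings, and are independent and centered given $H^0$. Lemma 2 thus gives

$$\mathbb E|N_G^{0\top}M_G|^2\le\frac{2\tau_0^2f_G^2}a,\qquad \mathbb E|M_GN_G^{0\top}|^2\le\frac{2q\tau_0^2f_G^2}b\le\frac{4\tau_0^2f_G^2}a .$$

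It also gives $\mathbb E|N_G-N_G^0|^2\le5q\lambda^2$. On $\mathcal A$ we have $|M_G|\le2^Kf_G$. Together with (9), these bounds imply

$$\mathbb E1_{\mathcal A}|B_G|^2\lesssim\varepsilon^2f_G^2+f_G^4/\tau^2 .$$

Condition F gives $\sum_Gf_G^2\le T_0\lambda^2$ and $\sum_Gf_G^4\le qT_0\lambda^4$. Hence $\mathbb E1_{\mathcal A}\sum_G|B_G|^2\lesssim\varepsilon^2T_0\lambda^2$. The same bound holds for the groups $G+h$.

*Conclusion.* Let $\Gamma_h=T_0^{-1}\sum_{t,t+h\in I_2}M_t\odot M_{t+h}^\top$. Since $Z_t$ and $Z_t'$ are independent under $\overline{\mathbb E}$,

$$\overline{\mathbb E}\widehat\Gamma_h=T_0^{-1}\sum_t\overline{\mathbb E}Z_t\odot\overline{\mathbb E}Z_t'^\top .$$

The bias bound and Cauchy–Schwarz give $\mathbb E1_{\mathcal A}|\overline{\mathbb E}\widehat\Gamma_h-\Gamma_h|\lesssim\varepsilon\lambda^2$. With (10), we obtain $\mathbb E1_{\mathcal A}\|\widehat\Gamma_h-\Gamma_h\|\lesssim\varepsilon\lambda^2$.

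The columns of $\Gamma_h$ lie in the range of a Kronecker product of the $A_k$, so its rank is at most $r$. A best rank-$r$ approximation of $\widehat\Gamma_h$ is therefore within $2\sqrt{2r}\,\|\widehat\Gamma_h-\Gamma_h\|$ of $\Gamma_h$ in Euclidean norm. Folding and unfolding preserve this norm.

On $\mathcal A$, the noiseless version of the matrix in step 5 has the column space of $A_k$, and its $r_k$-th singular value is at least $4^{-K}\rho\lambda^2$. By (F3), $\mathbb E1_{\mathcal A}\max_k\|\widehat P_k-P_k\|\lesssim\varepsilon$. Take $\varepsilon$ to be a small multiple of $\alpha\delta$ and apply Markov's inequality. $\square$

**Lemma 3.** *Fix $\alpha\in(0,1)$. There are constants $c_1,\dots,c_l,C_1$ with the following property. In model (7), suppose that $4m\le\min(D,T_0)$, $V\le D\eta^2$, and $C_1\le p_j\le T_0/C_1$ for $1\le j\le l$. Suppose also that each $\widehat U_j$ is a function of $A_j$ alone. With probability at least $1-\alpha$, the event $\mathcal A$ holds and the ridge filter satisfies*

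$$v(\mathcal L)\le C_1\eta,\qquad \|(I-H)\mathbf A\|\le C_1\sqrt{m/D},\qquad \|W_j-\widehat U_j\|\le\|\widehat U_j\widehat U_j^\top-P_j\|+\tfrac18\quad(1\le j\le l).$$

**Proof.** Let $\mathcal L_j^0$ and $W_j^0$ be the result of running the filter on the noise alone, with the same pilots. Then $\mathcal L_j^0$ depends on the loadings only through $A_1,\dots,A_j$. We show by induction that

$$v(\mathcal L_j^0)\lesssim\eta\sqrt{D_j},\qquad v(\mathcal L_j-\mathcal L_j^0)\lesssim\eta. \tag{11}$$

We work on $\mathcal A$ and exclude a bounded number of further events. Each is given a small enough probability by the choice of constants. For $j=0$, Lemma 2 and Markov's inequality give (11) and the bound on $(I-H)\mathbf A$.

At step $j$, let $Y$ be as in (4) and put $N=T_0^{-1/2}(\mathrm{mat}_j(\mathcal L_{j-1}^0\mathcal E_t),t\in I)$. The segment is fresh and $\|\mathcal L_{j-1}\|\le1$. Given the loadings and the earlier segments, the mean of $|Y-N|^2$ is thus at most $4^l\eta^2+v(\mathcal L_{j-1}-\mathcal L_{j-1}^0)^2$. Since $(N,\mathcal L_{j-1}^0)$ is independent of $A_j$,

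$$\mathbb E\big[|N^\top A_j|^2\,\big|\,\mathcal L_{j-1}^0\big]=r_j\,v(\mathcal L_{j-1}^0)^2/p_j .$$

By the induction hypothesis and Markov's inequality, we may assume

$$|Y-N|\lesssim\eta,\qquad |N^\top A_j|\lesssim\eta\sqrt{D_j},$$

with constants that do not depend on $c_j$. Lemma 1(i) gives

$$\|W_j-\widehat U_j\|\le\|\widehat U_j\widehat U_j^\top-P_j\|+\frac{2|N^\top A_j|+|Y-N|}{\tau_j}.$$

Choose $c_j$ so that the last term is at most $1/8$.

Next let $S=\mathbb E[NN^\top\mid\mathcal L_{j-1}^0]$. If $w^\top Sw=1$, then $|N^\top w|^2$ is conditionally an average of $T_0$ independent variables, each a convex combination of $\chi_1^2$ variables. Bernstein's inequality and a $1/4$-net of this ellipsoid, within the range of $S$, show that $S\preceq2NN^\top$ except with probability $2\cdot9^{p_j}e^{-cT_0}$.

On that event, for every matrix $W$, the map $\mathcal X\mapsto(\mathcal L_{j-1}^0\mathcal X)\times_jW^\top$ has seminorm

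$$\{\mathrm{tr}(W^\top SW)\}^{1/2}\le\sqrt2\,|N^\top W| .$$

Apply this with $W=W_j^0$ and with $W=W_j-W_j^0$. Using Lemma 1(i) and $\|W_j\|\le1$, we get

$$v(\mathcal L_j^0)\le\sqrt{2r_j}\,\tau_j/2,\qquad v(\mathcal L_j-\mathcal L_j^0)\le v(\mathcal L_{j-1}-\mathcal L_{j-1}^0)+\tfrac54\sqrt{2r_j}\,|Y-N| .$$

This proves (11). Since $D_l=1$, it follows that $v(\mathcal L)\lesssim\eta$. $\square$

**Proof of Theorem 2.** Take $k=K$, and write $\omega=\omega_K$ and $\gamma=\gamma_K$. Since $d\ge d_K$ and $T\ge d_K$, the hypotheses make $\omega$ and $\gamma$ as small as we wish when $C$ is large. We again exclude a bounded number of events, of total probability at most $\alpha$. In particular, we assume that the singular values of $A_K$ lie in $[1/2,2]$.

*Pilots.* Let $A_j^i$ be $\sqrt{d_j/p_j}$ times the rows of $A_j$ in block $B_j^i$. These matrices are independent, with $N(0,1/p_j)$ entries. The scaling is absorbed into the factors and changes them by a constant of order one.

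Passing to a subtensor, or applying a contraction, does not increase any ordered eigenvalue of the noise covariance. Every series used by RIFUP therefore has tail sum at most $V=d\sigma^2$. By Theorem 1, we may assume that all pilots have projection error at most $1/8$. Whenever the conclusion of Lemma 3 holds, we then have $\|W_j-\widehat U_j^i\|\le1/4$, and so

$$\text{the singular values of }W_j^\top A_j^i\text{ lie in }[1/4,2]. \tag{12}$$

*Instruments.* Condition on the starred blocks of the loadings, and on the noise and randomization in $I_1\cup I_2$. Then $\widehat U_j^0$ is a function of $A_j^0$ alone. For a large enough $C_0$, Lemma 3 applies with $\eta=\eta_0$ and $D\asymp d$. On later segments,

$$\mathcal G_t=\Omega\mathcal F_t+\mathcal N_t',$$

where the filtered noise $\mathcal N_t'$ has conditional mean square $\lesssim\eta_0^2$. By (12) and the smallness of $m/d$, the singular values of the $r\times r$ matrix $\Omega$ are bounded above and below by positive constants.

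*One round.* Suppose that $\|\widehat P-P_K\|\le\delta$ at the start of round $i$, where $\delta=\delta_{i-1}\in(0,1]$. Then

$$\|Q\|\le1,\qquad \|Q^{-1}\|\le1/\delta,\qquad \|QP_K\|\le2\delta,\qquad \|(I-P_K)Q^{-1}\|\le2. \tag{13}$$

Condition on $A_K$, on the blocks $*,0,\dots,i-1$ of the other loadings, and on the noise and randomization in earlier segments. Then $Q$ is fixed, and $\widehat U_j^i$ is a function of $A_j^i$ alone for $j<K$.

The series of this round follows (7) with $\mathcal C_t=\kappa\,\mathcal F_t\times_KQA_K$, where $\kappa=\prod_{j<K}\sqrt{p_j/d_j}\asymp1$. We have $|\mathcal C_t|\le4\delta|\mathcal F_t|$ and $D\asymp d_{-K}$. For a large enough $C_0$, Lemma 3 applies with $\eta=\eta_i$. On the last segment of the round, $\mathcal Y_t=\mathcal S_t+\mathcal B_t+\mathcal N_t$, where

$$\mathcal S_t=\mathcal C_t\times_{j<K}W_j^\top A_j^i,\qquad |\mathcal B_t|\lesssim\gamma\delta|\mathcal F_t| ,$$

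and the filtered noise $\mathcal N_t$ has conditional mean square $\lesssim\eta_i^2$.

Let $\Theta$ be $\widehat\Theta$ with $\mathcal Y_t$ and $\mathcal G_t$ replaced by $\mathcal S_t$ and $\Omega\mathcal F_t$. It equals $QA_K(\mathrm{mat}_K(\Phi_{I,h}),h\le h_0)$ times a square matrix whose singular values are bounded below. Thus $\Theta$ has the column space of $QA_K$, and $s_{r_K}(\Theta)\gtrsim\delta\lambda^2$.

In $\widehat\Theta-\Theta$, the terms $\mathcal B_t\otimes\Omega\mathcal F_{t+h}$ contribute $\lesssim\gamma\delta\lambda^2$. The remainder consists of the averages of

$$(\mathcal S_t+\mathcal B_t)\otimes\mathcal N_{t+h}',\qquad \mathcal N_t\otimes\Omega\mathcal F_{t+h},\qquad \mathcal N_t\otimes\mathcal N_{t+h}' .$$

Given all loadings and earlier segments, the terms within each average are centered and uncorrelated, because $h\ge1$. Each average therefore has mean square $\lesssim\eta_i^2\eta_0^2/T$. Moreover,

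$$\frac{\eta_i\eta_0}{\delta\lambda^2\sqrt T}\lesssim\frac{1+\sigma/\lambda}{\sqrt T}+\frac\omega\delta\lesssim\gamma+\frac\omega\delta .$$

Let $\Delta$ be the component of $\widehat V$ orthogonal to the column space of $QA_K$. By Markov's inequality and (F3), we may assume $\|\Delta\|\le C_2(\gamma+\omega/\delta)$ for a constant $C_2$. Define

$$\delta_i=\min\{1,\ 12C_2(\gamma\delta_{i-1}+\omega)\},$$

and take $C$ so large that $12C_2\max(\gamma,\omega)\le1$. Then $\delta\ge12C_2\omega$ in every round, so $\|\Delta\|\le1/6$.

For a unit vector $x$, write $\widehat Vx=Qy+\Delta x$ with $y$ in the column space of $A_K$. By (13), $|y|\ge(1-\|\Delta\|)/(2\delta)$. Hence

$$|Q^{-1}\widehat Vx|\ge\frac{1-3\|\Delta\|}{2\delta}\ge\frac1{4\delta},\qquad |(I-P_K)Q^{-1}\widehat Vx|\le2\|\Delta\| .$$

The new projection thus has error at most $\min(1,8\delta\|\Delta\|)\le\delta_i$. By induction, the final error is at most $\delta_J\lesssim\omega+\gamma^J$. $\square$

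**Proof of Theorem 3.** Let $B$ be $d\times d$ with i.i.d. $N(0,1/(9d))$ entries, and put $\Sigma=B\,\mathrm{diag}(\mu)B^\top$. By (F1), $\|B\|\le1$ except with probability $e^{-d/2}$. On that event $\Sigma\in\mathcal S(\mu)$. Let $\pi$ be the law of $\Sigma$ given this event.

Let $Z$ be an independent $d\times T$ standard Gaussian matrix, and put $E=B\,\mathrm{diag}(\mu)^{1/2}Z$. Given $B$, the columns of $E$ are i.i.d. $N(0,\Sigma)$. Given $Z$, its rows are i.i.d. $N(0,W)$, where

$$W=Z^\top\mathrm{diag}(\mu)Z/(9d).$$

Let $Z_i$, $1\le i\le\lfloor d/(4T)\rfloor$, be the consecutive blocks of $4T$ rows of $Z$. Call $i$ good if $s_T(Z_i)\ge\sqrt T/2$. By (F1), each $i$ fails to be good with probability at most $e^{-T/8}$. By Markov's inequality, the good indices carry at least half of $\sum_i\mu_{4Ti}$, except with probability $2e^{-T/8}$. Since $4T\sum_i\mu_{4Ti}\ge d\sigma_{4T}^2$, on that event

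$$W\succeq\frac1{9d}\cdot\frac T8\sum_i\mu_{4Ti}\,I\succeq s^2I .$$

The map arranges its input as a $d\times T$ matrix and draws $Z$. If $W\succeq s^2I$, it adds an independent $N(0,W-s^2I)$ vector to each row. Otherwise it does nothing. In the first case, the total noise has exactly the conditional law of $E$ given $Z$. The total variation distance is therefore at most $2e^{-T/8}+e^{-d/2}\le3e^{-T/8}$. $\square$

**Proof of Corollary 1.** We may assume $s>0$. By Theorem 3, it suffices to prove the bound with probability $3/4$ under i.i.d. $N(0,s^2)$ noise.

Reveal $A_j$ for $j\ne k$. Then $\mathrm{mat}_k(\mathcal M_t)=A_kC_t$ with known $C_t$. If the revealed loadings have norm at most two, then $\sum_t|C_t|^2\le4^KT\lambda^2$. Under the posterior, the rows of $A_k$ are independent Gaussian vectors with common covariance

$$\Big(d_kI+s^{-2}\sum_tC_tC_t^\top\Big)^{-1}\succeq w^2I,\qquad w^{-2}=d_k+4^KT\lambda^2/s^2 .$$

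Let $x$ be the first column of $A_k$. Then $|(I-\widehat P_k)x|^2$ is stochastically larger than $w^2\chi^2_{d_k-r_k}$. Also $|(I-\widehat P_k)x|\le\|\widehat P_k-P_k\|\,\|A_k\|$. By (F1), with probability at least $3/4$ the error is at least $w\sqrt{d_k}/4$. This is of the claimed order. $\square$

**Proof of Corollary 2.** Take a tensor PCA instance with dimensions $d_1,\dots,d_K,n'$, where $n'=\lceil T/2\rceil$, and with $\theta=\lambda\sqrt{n'/2}/s$. Since $\theta^4\lesssim d^{-2\epsilon}dT$ and $T<d$, it lies in the range of the conjecture, with a smaller $\epsilon$.

We use Gaussian cloning (Brennan, Bresler and Huleihel, 2018). For the $i$-th slice $\mathcal Y_i$ along the last mode, draw an independent standard Gaussian tensor $\mathcal Z_i$ and set

$$\mathcal X_{2i-1}=s(\mathcal Y_i+\mathcal Z_i)/\sqrt2,\qquad \mathcal X_{2i}=s(\mathcal Y_i-\mathcal Z_i)/\sqrt2 .$$

The first $T$ of these follow (1), with i.i.d. $N(0,s^2)$ noise and loadings satisfying Condition G. The factor equals $\lambda\zeta_i/2$ at times $2i-1$ and $2i$, where the $\zeta_i$ are i.i.d. standard normal.

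On each segment, the fourth moment of the factor is asymptotic to $3\lambda^4/16$ and its lag-one product to $\lambda^2/8$. Condition F therefore holds with probability tending to one. A uniformly consistent estimator, composed with the map of Theorem 3, would contradict the conjecture. $\square$

**Proof of Proposition 1.** Write $X_t$ and $E_t$ for the data and noise matrices. Let $u=A_1/|A_1|$, so that $u^\top\Psi u=O_P(1)$. Let $\Theta$ be the mode-1 TOPUP or TIPUP matrix.

At each lag, $u^\top\Theta$ is an average of bilinear expressions in $(X_{t-h}^\top u,X_t)$, each bounded by the product of the two norms. The part involving only the signal is $O_P(\lambda^2)$. Given the loadings, the other three parts are averages of centered uncorrelated terms, with total mean square $O_P((\lambda^2d+pd)/T)$. Thus $|u^\top\Theta|=o_P(d/\sqrt T)$.

Let $e=\mathbf 1/\sqrt p$, the leading eigenvector of $\Psi$. Then $\|\Theta\|\ge|\xi|$, where $\xi$ is the average of $(e^\top X_{t-1}e)(e^\top X_te)$ for TOPUP and of $e^\top X_{t-1}X_t^\top e$ for TIPUP.

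Given the loadings, $\xi$ is a quadratic polynomial in Gaussian variables. In the eigenbasis of $\Psi$, one of its orthogonal components is the average of $(e^\top E_{t-1}e)(e^\top E_te)$. Hence its conditional second moment is at least $(0.2p)^4/T$.

Carbery and Wright (2001) show that $\mathbb P\{|\xi|\le x(\mathbb E\xi^2)^{1/2}\}\lesssim\sqrt x$ for every such polynomial. It follows that $\|\Theta\|^{-1}=O_P(\sqrt T/d)$. The top left singular vector $\widehat u$ of $\Theta$ satisfies $|u^\top\widehat u|\le|u^\top\Theta|/\|\Theta\|$, which tends to zero in probability. $\square$
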